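\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\F}{\mathcal F}
\newcommand{\fl}{f_{\lambda,\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Worst-case prediction error with mixing sequences]{The Worst-Case Prediction Error of Online Regularized Learning in RKHS with $\beta$-Mixing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Markov chain, Mixing coefficients, Lower bounds, Last iterate, Reproducing kernel Hilbert spaces}
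\subjclass[2020]{60J20, 68Q32, 62L20, 62G08}

\begin{document}

\begin{abstract}
We determine, up to absolute constants, the worst-case mean square distance between the last iterate of the online regularized learning algorithm and its regularized target, along a stationary Markov chain with any prescribed bound on its $\beta$-mixing coefficients. The result holds after a logarithmic burn-in, in the RKHS norm and in the prediction norm, jointly in time and in the regularization parameter. Dependence multiplies the prediction error by a factor which can make it diverge, even for noiseless linear regression in $\mathbb R^3$ with bounded data. If $\beta_j\lesssim j^{-k}$ with $k>1$ and the regression function has source order $\nu\le1$, the best tuning of the algorithm attains the i.i.d.\ exponent if and only if $2\nu k\ge1$. Truncating the output removes this obstruction.
\end{abstract}
\maketitle

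\section{Introduction}
Let $K$ be a Mercer kernel on a compact set $X$ with $K(x,x)\le 1$, and let $\HK$ be its reproducing kernel Hilbert space (RKHS). This paper concerns the iteration
\begin{equation}\label{alg}
f_{t+1}=f_t-\gamma_t\bigl((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\bigr),\qquad f_1=0,\qquad \gamma_t=\frac{1}{(1+\lambda)t^{\theta}},
\end{equation}
with $\lambda>0$ and $0<\theta<1$. The samples $z_t=(x_t,y_t)\in X\times[-1,1]$ form a strictly stationary Markov chain with invariant law $\rho$. Write $\mu$ for the law of $x_t$, $\|\cdot\|_\rho$ for the norm of $L^2(\mu)$, and
\[
f_\rho(x)=\int y\,d\rho(y\mid x),\qquad \fl=\operatorname*{arg\,min}_{f\in\HK}\bigl\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\bigr\}.
\]

Roy and Saminger-Platz \cite{RS,RS2} estimate $\|f_t-\fl\|_K$. For $\frac12<\theta<1$ and exponential decay of either the $\phi$- or the $\beta$-mixing coefficients, their bound on the squared sampling error has order $\lambda^{-2-\theta/(1-\theta)}t^{-\theta}$. For coefficients of order $j^{-k}$ and fixed $\lambda$, they obtain the i.i.d.\ rate whenever $k>1$. Their final aim is the prediction error $\|f_t-f_\rho\|_\rho$. For this error to vanish, $\lambda$ must tend to zero, so the joint dependence on $\lambda$ and $t$ is decisive.

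We find this dependence for every rate of $\beta$-mixing (Theorem \ref{main}). To summarize the polynomial case, suppose that $\beta_j\lesssim j^{-k}$ and $\lambda t^{1-\theta}\gtrsim\log t$, and put $u=t^{-\theta k}/\lambda$. Then, in the worst case over kernels and chains,
\begin{equation}\label{poly}
\sup\E\|f_{t+1}-\fl\|_\rho^2\asymp
\begin{cases}
u^{1/k},&u\le1,\ k>1,\\
u\log(e/u),&u\le1,\ k=1,\\
u,&u\le1,\ k<1,\\
u^{2/(k+2)},&u\ge1.
\end{cases}
\end{equation}
The last line is unbounded, although the zero function has error at most one. It comes from rare stretches during which the input turns slowly. The iterate turns with the input and is hardly corrected, while its error under $\mu$ is large.

The same mechanism multiplies the approximation error. Under a source condition of order $\nu\le1$, and for $k>1$, the best worst-case rate of \eqref{alg} over all $\theta$ and $\lambda$ is, up to a logarithm,
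\[
\|f_t-f_\rho\|_\rho\approx t^{-\nu\min\{1/(2\nu+1),\;k/(k+1)\}}
\]
(Theorem \ref{rate}). So no polynomial mixing rate secures the i.i.d.\ exponent $\nu/(2\nu+1)$ for all $\nu$. In the RKHS norm, the exact mean square order is $t^{-\theta}/\lambda$ for exponential $\phi$-mixing and $t^{-\theta}\log(1/\lambda)/\lambda$ for exponential $\beta$-mixing. The two conditions, which give the same bound in \cite{RS}, are therefore different for this algorithm.

For independent samples, \eqref{alg} was analyzed by Smale and Yao \cite{SY}. The exponent $\nu/(2\nu+1)$ was reached for closely related online schemes by Ying and Pontil \cite{YP} and by Tarr\`es and Yao \cite{TY}. Smale and Zhou \cite{SZ} treated Markov sampling with exponentially converging marginals, and Agarwal and Duchi \cite{AD} treated averages of stable online algorithms under mixing. For batch kernel ridge regression, Sun and Lin \cite{SL} and Kachaiev \emph{et al.} \cite{KBVR} recover i.i.d.\ rates from dependent data when $\nu\ge\frac12$.

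For stochastic gradient descent with a uniform mixing time, Bresler \emph{et al.} \cite{BJ}, Even \cite{Ev} and Sarkar \emph{et al.} \cite{SCA} prove upper and lower bounds on squared errors that are linear in the mixing time. Chandak \emph{et al.} \cite{CY} bound the mean square error of stochastic approximation under long-range dependent noise. The construction closest to ours is that of Kim, Cha and Yun \cite{KCY}, who slow down cyclic incremental gradient descent by rotating its component functions. The underlying fact, that slowly turning projections carry a vector along at little loss, is familiar from Aharonov and Vardi \cite{AV}. Chains with rare slow states are a classical source of counterexamples under mixing; see Doukhan, Massart and Rio \cite{DMR}.

Unlike these works, we give two-sided bounds for the unmodified last iterate which are uniform in $\lambda$ and in the mixing rate. To our knowledge, no such bounds were known. The main new tool for the upper bounds passes from time averages to the last iterate without a logarithmic loss. It rests on the fact that the iterate is an analytic function of a complex shift of the step-size schedule.

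Section \ref{s:mix} fixes the mixing coefficients and builds the chains used later, and Section \ref{s:alg} collects elementary facts on the algorithm. The main results are stated in Section \ref{s:main}. Section \ref{s:rec} studies the error recursion for a general noise term, and Section \ref{s:proof} deduces the upper bounds. Sections \ref{s:exp} and \ref{s:poly} treat exponential and polynomial decay. The examples in Section \ref{s:ex} prove the lower bounds.

\section{Mixing coefficients and mixing profiles}\label{s:mix}
Let $P$ be the transition kernel of the chain and $\F_s=\sigma(z_1,\dots,z_s)$. We write $\|Y\|_2=(\E\|Y\|^2)^{1/2}$ for random scalars and vectors, and for functions of $z\sim\rho$. Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants.

\begin{definition}
Put $\beta_j(z)=\sup_B|P^j(z,B)-\rho(B)|$. The mixing coefficients of the chain (see \cite{Br}) are
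\[
\beta_j=\int\beta_j(z)\,d\rho(z),\qquad \phi_j=\operatorname*{ess\,sup}_z\beta_j(z).
\]
A \textbf{profile} is a sequence $b$ with $1=b_0\ge b_1\ge\cdots$ and $b_j\to0$. The class $\mathcal P(b)$ consists of all kernels and chains as in the introduction with $\beta_j\le b_j$ for every $j$.
\end{definition}

If $0\le\psi\le B$, then
\begin{equation}\label{tv}
\int\psi\,d\rho\le P^j\psi(z)+B\beta_j(z).
\end{equation}
If $\xi$ is a bounded Hilbert-valued function with $\int\xi\,d\rho=0$, then
\begin{equation}\label{cov}
\|P^j\xi(z)\|\le2\|\xi\|_\infty\beta_j(z),\qquad \|P^j\xi\|_2\le2\phi_j^{1/2}\|\xi\|_2 .
\end{equation}
The last bound is Ibragimov's. It follows by integrating the Cauchy--Schwarz estimate $\|P^j\xi(z)\|^2\le2\beta_j(z)\int\|\xi\|^2\,d(P^j(z,\cdot)+\rho)$.

\subsection{Example}\label{queue}
We shall use the infinite-server queue, a standard model of long memory \cite{Cox}. Let $(\ell_i)_{i\in\mathbb Z}$ be i.i.d.\ bounded nonnegative integers, distributed as $\ell$. Job $i$ is \emph{active} at time $s$ if $i\le s<i+\ell_i$, and its \emph{age} is then $s-i$. The state $S_s$ is the set of pairs $(s-i,\ell_i)$ over the active jobs. Time $s$ is \emph{busy}, written $I_s=1$, if some job is active. Otherwise it is \emph{idle} and $I_s=0$. Clearly $\E I_s\le\E\ell$.

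\begin{lemma}\label{lq}
The process $(S_s)$ is a stationary Markov chain on a finite set, and $\beta_j\le2\,\E[\ell\,\mathbf 1_{\{\ell>j\}}]$ for $j\ge1$.
\end{lemma}
\begin{proof}
The state $S_{s+1}$ is a function of $S_s$ and $\ell_{s+1}$. Let $S_j'$ be formed from the jobs $i\ge1$ only. It is independent of $S_0$, and
\[
\PP(S_j\ne S_j')\le\sum_{i\le0}\PP(\ell>j-i)\le\E[\ell\,\mathbf 1_{\{\ell>j\}}].
\]
Both the law of $(S_0,S_j)$ and the product of its marginals are within this total variation distance of the law of $(S_0,S'_j)$.
\end{proof}

\section{Overview of the algorithm in RKHS}\label{s:alg}
Other bounds on $K$ and $y$ reduce to ours by scaling. Let $T_{K,\mu}f=\int f(x)K_x\,d\mu(x)$, so that $\fl=(T_{K,\mu}+\lambda)^{-1}T_{K,\mu}f_\rho$; see \cite{CZ}. Comparison with $f=0$ gives
\begin{equation}\label{zero}
\int(y-\fl(x))^2d\rho+\lambda\|\fl\|_K^2\le1 .
\end{equation}

\begin{lemma}\label{ball}
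An update \eqref{alg} with any step size $0\le\eta\le1/(1+\lambda)$ maps the ball $\{\|f\|_K^2\le1/\lambda\}$ into itself.
\end{lemma}
\begin{proof}
With $\tilde\eta=\eta/(1-\lambda\eta)\le1$, the image of $f$ is $(1-\lambda\eta)[f-\tilde\eta(f(x)-y)K_x]$. As in the usual analysis of the Widrow--Hoff rule \cite{CLW}, the bracket has squared norm at most
\[
\|f\|_K^2+\tilde\eta\,(y^2-f(x)^2)\le\frac1\lambda+\tilde\eta=\frac1{\lambda(1-\lambda\eta)}.\qedhere
\]
\end{proof}

Define $A_sf=f(x_s)K_{x_s}+\lambda f$ and $\xi^\star(z)=(y-\fl(x))K_x-\lambda\fl$. The operator $A_s$ is self-adjoint, $\lambda\le A_s\le1+\lambda$, and
\begin{equation}\label{err}
f_{s+1}-\fl=(I-\gamma_sA_s)(f_s-\fl)+\gamma_s\xi^\star(z_s).
\end{equation}
The function $\xi^\star$ is $(y-\fl(x))K_x$ minus its mean. By \eqref{zero}, $\|\xi^\star\|_2\le1$, and $\|\xi^\star\|_\infty\le3\lambda^{-1/2}$ if $\lambda\le1$.

\section{The worst-case error for a strictly stationary $\beta$-mixing Markov chain}\label{s:main}
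Fix a horizon $t$, and write
\[
\gamma=\gamma_t,\qquad m_0=\lceil1/\gamma\rceil,\qquad N=\lceil1/(\lambda\gamma)\rceil .
\]
Throughout, $C_0$ is a sufficiently large absolute constant.

\begin{assumption}\label{B}
We have $\lambda\le\frac12$, $t^\theta\ge C_0$ and $\lambda t^{1-\theta}\ge C_0\log t$.
\end{assumption}

The last inequality says that the starting point has been forgotten. It implies $N\le3t/(C_0\log t)$ and $\lambda\gamma\ge1/t$.

\begin{definition}
For a profile $b$, set
\[
G=\gamma\sum_{j=0}^{m_0-1}\min\Bigl\{1,\frac{b_j}\lambda\Bigr\},\qquad
G_0=\gamma\sum_{j=0}^{m_0-1}b_j,\qquad
H=\min_{m\ge0}\Bigl\{1+\gamma m+\sqrt{b_m/\lambda}\Bigr\}.
\]
\end{definition}

Note that $\gamma\le G_0\le G\le2$ and $b_{m_0}\le G_0$.

\subsection{The distance between $f_{t+1}$ and $\fl$}
\begin{theorem}\label{main}
Under Assumption \ref{B}, for every profile $b$,
\[
\sup_{\mathcal P(b)}\E\|f_{t+1}-\fl\|_K^2\asymp\frac G\lambda,\qquad\quad
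\sup_{\mathcal P(b)}\E\|f_{t+1}-\fl\|_\rho^2\asymp GH^2 .
\]
The lower bounds are attained with one fixed kernel of rank three, by finite chains with noiseless labels $y_s=f_\rho(x_s)$.
\end{theorem}

\begin{remark}
By Markov's inequality, the upper bounds hold with probability $1-\delta$ after division by $\delta$, which is the form used in \cite{RS}. The extremal chain depends on $b$, $\theta$, $\lambda$ and $t$.
\end{remark}

\begin{remark}
For $b_j=\mathbf 1_{\{j<\tau\}}$ the chain forgets its state completely in $\tau$ steps. The worst-case squared prediction error then has order $\min\{\gamma\tau+(\gamma\tau)^2,1/\lambda\}$. It is quadratic in the mixing time throughout the range $1\le\gamma\tau\le\lambda^{-1/2}$.
\end{remark}

\subsection{The distance between $f_{t+1}$ and $f_\rho$}
For $0<\nu\le1$, let $\mathcal P_\nu(b)$ be the part of $\mathcal P(b)$ satisfying the \textbf{source condition} $f_\rho=T_{K,\mu}^\nu g$ with $\|g\|_\rho\le1$. The spectral theorem gives
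\begin{equation}\label{src}
\|\fl-f_\rho\|_\rho\le\lambda^\nu,\qquad\|\fl\|_K\le\lambda^{\min\{\nu-1/2,\,0\}} .
\end{equation}
Let $\pi f=\max\{-1,\min\{1,f\}\}$ be the usual truncation \cite{CZ}.

\begin{theorem}\label{up}
Under Assumption \ref{B}, every member of $\mathcal P_\nu(b)$ satisfies
\[
\E\|f_{t+1}-f_\rho\|_\rho\le C\bigl(\lambda^\nu+G_0^{1/2}\bigr)H,\qquad
\E\|\pi f_{t+1}-f_\rho\|_\rho^2\le C\bigl(\lambda^{2\nu}+G_0\bigr).
\]
If $\nu\le\frac12$ and the labels are noiseless, the first bound improves to $C\lambda^\nu H$.
\end{theorem}

The corresponding lower bound needs no burn-in, and so covers arbitrarily small $\lambda$. Put $\bar\lambda=\max\{\lambda,(\sum_{s\le t}\gamma_s)^{-1}\}$, and let $\bar H$ be $H$ with $b_m/\bar\lambda$ in place of $b_m/\lambda$. Under Assumption \ref{B}, $\bar\lambda=\lambda$ and $\bar H=H$.

\begin{proposition}\label{low}
Let $\lambda\le\frac12$ and $t^\theta\ge C_0$. For every profile $b$ there is a member of $\mathcal P_\nu(b)$ for which, with probability at least $c$,
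\[
\|f_{t+1}-f_\rho\|_\rho\ge c\,(\bar\lambda^\nu+\gamma^{1/2}).
\]
If $\nu\le\frac12$, there is a member with noiseless labels for which, with probability at least $\frac12$,
\[
\|f_{t+1}-f_\rho\|_\rho\ge c\,\bar\lambda^\nu\bar H .
\]
\end{proposition}

\begin{remark}
For noiseless labels, as in \cite[Section 9]{RS}, and $\nu\le\frac12$, the worst-case value of $\E\|f_{t+1}-f_\rho\|_\rho$ under Assumption \ref{B} is thus of exact order $\lambda^\nu H$. With label noise our two bounds need not agree for every $\lambda$. They do determine the optimal exponent in Theorem \ref{rate}.
\end{remark}

The upper bounds are proved in Section \ref{s:proof} and the lower bounds in Section \ref{s:ex}.

\section{The error recursion along a strictly stationary Markov chain}\label{s:rec}
Assumption \ref{B} is in force in this section and the next. Let $\xi$ be an $\HK$-valued function of $z$ with $\|\xi\|_\infty\le3\lambda^{-1/2}$. Write $\xi_s=\xi(z_s)$ and $t_0=\lceil3t/4\rceil$. A \emph{run} is a solution of
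\begin{equation}\label{run}
e_{t_0}=0,\qquad e_{s+1}=e_s+\eta_s(\xi_s-A_se_s)\quad(s\ge t_0),
\end{equation}
with deterministic steps $\eta_s\in[\gamma/2,2\gamma]$. For $s<t_0$ put $e_s=0$ and $\eta_s=0$. Then $e_s$ is $\F_{s-1}$-measurable. Set
\[
Q_s=\E\ip{e_s}{A_se_s}=\E\,e_s(x_s)^2+\lambda\E\|e_s\|_K^2,\qquad \bar Q_s=\frac1{m_0}\sum_{j=1}^{m_0}Q_{s-j}.
\]
Since $0\le A_s\le2$, we have $\|A_se_s\|_2^2\le2Q_s$.

\begin{definition}
A number $\Psi\ge1/t$ \textbf{controls} $\xi$ if $\gamma\|\xi\|_2^2\le\Psi^2$ and, for every run, every $s\ge t_0$ and every interval $J$ of at most $m_0$ integers,
\begin{equation}\label{ctl}
\Bigl\|\sum_{r\in J}\eta_r\xi_r\Bigr\|_2\le\Psi,\qquad \E\ip{e_s}{\xi_s}\le\Psi^2+\Psi(Q_s+\bar Q_s)^{1/2}.
\end{equation}
\end{definition}

Put $c_j=\max\{\int\|\xi\|_K\|P^j\xi\|_K\,d\rho,\ \|P^j\xi\|_2^2\}$. If $\xi$ is centered and $\|\xi\|_2\le1$, then \eqref{cov} yields
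\begin{equation}\label{cj}
c_j\le\min\bigl\{1,\ 2\|\xi\|_\infty^2b_j,\ 2\phi_j^{1/2}\bigr\}.
\end{equation}

\begin{lemma}\label{cases}
A number $\Psi\ge1/t$ controls $\xi$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\xi=\epsilon(z)K_x-\lambda\fl$, and $\Psi^2\ge C(\|\epsilon\|_2^2+\lambda\|\fl\|_K^2)$.
\item[(b)] $\xi$ is centered, $\xi$ and all runs are almost surely bounded in norm by $B$, and $\Psi^2\ge C(\gamma\sum_{j<m_0}c_j+B^2b_{m_0})$.
\item[(c)] $\xi=(y-f_\rho(x))K_x$, and $\Psi^2\ge CG_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\sigma^2=\|\epsilon\|_2^2+\lambda\|\fl\|_K^2$. Then $\|\xi\|_2\le2\sigma$, and the Cauchy--Schwarz inequality gives $\E\ip{e_s}{\xi_s}\le\sigma Q_s^{1/2}$. Since $\gamma m_0\le2$, the claim follows.

In (b) and (c), $\xi$ is centered. Let $\sigma^2=\gamma\sum_{j<m_0}c_j$. Then $\gamma\|\xi\|_2^2\le\sigma^2$, and expanding the square gives
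\[
\Bigl\|\sum_{r\in J}\eta_r\xi_r\Bigr\|_2^2\le8\gamma^2m_0\sum_{j<m_0}c_j\le16\sigma^2 .
\]
We compare $e_s$ with a delayed iterate, as is customary for mixing data \cite{AD}. Let $s'=s-m_0+1$, so that
\begin{equation}\label{tele}
e_s-e_{s'}=\sum_{j=1}^{m_0-1}\eta_{s-j}(\xi_{s-j}-A_{s-j}e_{s-j}).
\end{equation}
The $j$-th summand is $\F_{s-j}$-measurable, and $\E[\xi_s\mid\F_{s-j}]=P^j\xi(z_{s-j})$. Therefore
\[
\E\ip{e_s-e_{s'}}{\xi_s}\le2\gamma\sum_{j=1}^{m_0-1}\bigl(c_j+\sqrt{2Q_{s-j}c_j}\bigr)\le2\sigma^2+4\sigma\bar Q_s^{1/2}.
\]
It remains to bound $\E\ip{e_{s'}}{\xi_s}$, where $e_{s'}$ is $\F_{s-m_0}$-measurable. In case (b) it is at most $2B^2b_{m_0}$, by \eqref{cov}.

In case (c), \eqref{cj} gives $\sigma^2\le8G_0$. Let $\epsilon(z)=y-f_\rho(x)$. By the Markov property,
\[
\E[\epsilon(z_s)\mid\F_{s-m_0},x_s]=\bar\epsilon(z_{s-m_0},x_s)
\]
for a function with $|\bar\epsilon|\le2$. The function $(z',z)\mapsto\bar\epsilon(z',x)\epsilon(z)$ is bounded by $4$. Its mean under $\rho\otimes\rho$ is zero, and its mean under the law of $(z_{s-m_0},z_s)$ is $\E\bar\epsilon^2$. Hence $\E\bar\epsilon^2\le8b_{m_0}\le8G_0$, and
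\[
\E\ip{e_{s'}}{\xi_s}=\E[\bar\epsilon\,e_{s'}(x_s)]\le(8G_0)^{1/2}\bigl(Q_s^{1/2}+\|e_s-e_{s'}\|_2\bigr).
\]
Finally, $\|e_s-e_{s'}\|_2\le4\sigma+C\bar Q_s^{1/2}$ by \eqref{tele}.
\end{proof}

\begin{lemma}\label{energy}
Suppose that $\Psi$ controls $\xi$. For every run, every interval $J$ of $N$ integers not less than $t_0$, and every $m\ge0$,
\[
\sup_s\E\|e_s\|_K^2\le\frac{C\Psi^2}\lambda,\qquad\frac1N\sum_{s\in J}\|e_s(x_{s+m})\|_2\le C(1+\gamma m)\Psi .
\]
\end{lemma}
\begin{proof}
Let $E_s=\E\|e_s\|_K^2$ and $s\ge t_0$. Squaring \eqref{run}, and using $\eta_s\le\frac14$ and then \eqref{ctl}, we obtain
\begin{align*}
E_{s+1}&\le E_s-\eta_sQ_s+2\eta_s\E\ip{e_s}{\xi_s}+2\eta_s^2\|\xi\|_2^2\\
&\le E_s-\frac\gamma2Q_s+\frac\gamma{16}(Q_s+\bar Q_s)+C\gamma\Psi^2 .
\end{align*}
Define
\[
\mathcal L_s=E_s+\frac\gamma8\sum_{j=1}^{m_0}\frac{m_0-j+1}{m_0}\,Q_{s-j}.
\]
The second term changes by $\frac\gamma8(Q_s-\bar Q_s)$ from time $s$ to time $s+1$. Thus
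\begin{equation}\label{lyap}
\mathcal L_{s+1}\le\mathcal L_s-\frac\gamma{16}(Q_s+\bar Q_s)+C\gamma\Psi^2 .
\end{equation}
As $Q_s+\bar Q_s\ge\lambda\mathcal L_s$ and $\mathcal L_{t_0}=0$, induction gives $\mathcal L_s\le C\Psi^2/\lambda$. This proves the first bound.

Summing \eqref{lyap} and using $\gamma N\ge1/\lambda$, we see that the average of $Q_s$ over any $N$ consecutive times is at most $C\Psi^2$. Moreover, by \eqref{ctl},
\begin{align*}
\|e_s(x_{s+m})\|_2&\le Q_{s+m}^{1/2}+\|e_{s+m}-e_s\|_2\\
&\le Q_{s+m}^{1/2}+\lceil m/m_0\rceil\Psi+2\gamma\sum_{j=0}^{m-1}(2Q_{s+j})^{1/2}.
\end{align*}
Averaging over $s\in J$ proves the second bound.
\end{proof}

To remove the time average we use a variant of the Gaussian-damped sampling formulas for analytic functions \cite{SS}.

\begin{lemma}\label{contour}
Let $R\ge1$. Suppose that $h$ is analytic near the rectangle $|\operatorname{Re}w|\le2R$, $0\le\operatorname{Im}w\le R$, is bounded by $\Lambda$ on it, and is real on $[-2R,2R]$. Then
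\[
|h(0)|\le C\int_{-2R}^{2R}\frac{|h(w)|}{1+w^2}\,dw+C\Lambda e^{-R/2}.
\]
\end{lemma}
\begin{proof}
The function $w^{-2}(e^{iw}-e^{2iw})e^{-w^2/(2R)}h(w)$ has at most a simple pole at $0$, with residue $-ih(0)$. On the top and the two vertical sides of the rectangle, its modulus is at most $2R^{-2}\Lambda e^{-R/2}$. Apply Cauchy's theorem to the rectangle indented at $0$, shrink the indentation and take real parts. This gives
\[
\Bigl|\pi h(0)-\int_{-2R}^{2R}\frac{\cos w-\cos2w}{w^2}\,e^{-w^2/(2R)}h(w)\,dw\Bigr|\le12\Lambda e^{-R/2}.
\]
The fraction is bounded in modulus by $C/(1+w^2)$.
\end{proof}

\begin{proposition}\label{last}
Let $U_\xi$ be the value $e_{t+1}$ given by \eqref{run} with $\eta_s=\gamma_s$ for $t_0\le s\le t$. If $\Psi$ controls $\xi$, then for all $m\ge0$,
\[
\|U_\xi\|_2\le C\Psi\lambda^{-1/2},\qquad\|U_\xi(x_{t+1+m})\|_2\le C(1+\gamma m)\Psi .
\]
\end{proposition}
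\begin{proof}
The first bound is contained in Lemma \ref{energy}. For the second, extend the schedule to the disc $|w-t|\le t/2$ by $\gamma(w)=w^{-\theta}/(1+\lambda)$. On this disc $|\arg\gamma(w)|\le\pi/6$ and $\frac23\gamma\le|\gamma(w)|\le2\gamma$. Since $\gamma\le1/C_0$, every $a\in[\lambda,1+\lambda]$ satisfies
\[
|1-\gamma(w)a|^2\le1-\sqrt3\,|\gamma(w)|a+|\gamma(w)|^2a^2\le1-\tfrac32|\gamma(w)|a\le1-\lambda\gamma .
\]
So $\|I-\gamma(w)A_s\|\le1-\lambda\gamma/2$ on the complexification of $\HK$. Consequently, every solution of \eqref{run} with such steps has norm at most $4\|\xi\|_\infty/\lambda\le12t^2$.

For complex $\zeta$ with $|\zeta|\le t/4$, solve \eqref{run} up to time $t+1$ with $\eta_s=\gamma(s+\zeta)$, and put $g(\zeta)=e_{t+1}(x_{t+1+m})$. For each realization of the chain, $g$ is analytic, real on the real axis and bounded by $12t^2$. Also $g(0)=U_\xi(x_{t+1+m})$.

Now let $\zeta$ be real with $|\zeta|+N\le t/4$. Consider the run $(e_s)$ with $\eta_s=\gamma(s+\zeta)$ for $t_0\le s\le t+N$ and $\eta_s=\gamma$ afterwards. For an integer $0\le i<N$, let $\tilde e$ be the value at time $t+i+1$ of the same recursion restarted from zero at time $t_0+i$. Shifting the data by $i$ and using stationarity, we see that $g(\zeta+i)$ has the law of $\tilde e(x_{t+i+1+m})$. Furthermore,
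\[
\|\tilde e-e_{t+i+1}\|_K\le12t^2(1-\lambda\gamma/2)^{t/4}\le1/t\le\Psi .
\]
Lemma \ref{energy} therefore gives
\[
\frac1N\sum_{i=0}^{N-1}\|g(\zeta+i)\|_2\le C(1+\gamma m)\Psi .
\]
Integrate this inequality over $\zeta$ in a unit interval. It follows that the mean of $\|g(\cdot)\|_2$ over any real interval of length $N$ in $[-t/8,t/8]$ is at most $C(1+\gamma m)\Psi$.

Take $R=6\log t$, so that $3RN\le t/8$ by Assumption \ref{B}. Apply Lemma \ref{contour} to $h(w)=g(Nw)$, and then Minkowski's inequality:
\[
\|g(0)\|_2\le C\int_{-2R}^{2R}\frac{\|g(Nw)\|_2}{1+w^2}\,dw+\frac Ct .
\]
Splitting the integral into unit intervals bounds the right side by $C(1+\gamma m)\Psi$.
\end{proof}

\section{Proof of the upper bounds in Theorems \ref{main} and \ref{up}}\label{s:proof}
Write $e=f_{t+1}-\fl$. By \eqref{zero}, Lemma \ref{ball} and \eqref{err},
\[
\|e\|_K\le2\lambda^{-1/2},\qquad\|e-U_{\xi^\star}\|_K\le2\lambda^{-1/2}(1-\lambda\gamma)^{t/4}\le1/t .
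\]
The map $\xi\mapsto U_\xi$ is linear. If $\xi^\star$ is a sum of at most two functions controlled by $\Psi$, then Proposition \ref{last} yields
\begin{equation}\label{two}
\E\|e\|_K^2\le C\Psi^2/\lambda,\qquad\E\,e(x_{t+1+m})^2\le C(1+\gamma m)^2\Psi^2 .
\end{equation}
In addition, \eqref{tv} and the Markov property give
\begin{equation}\label{transfer}
\|e\|_\rho^2\le\E[e(x_{t+1+m})^2\mid\F_{t+1}]+\|e\|_K^2\,\beta_m(z_{t+1}).
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
We claim that $\Psi=CG^{1/2}$ controls $\xi^\star$. If $b_{m_0}\ge\lambda$, then $G\ge1$, and the claim follows from Lemma \ref{cases}(a) and \eqref{zero}. If $b_{m_0}<\lambda$, then $b_{m_0}/\lambda\le G$. For any run, $e_s+\fl$ follows the update \eqref{alg} with steps $\eta_s$, started at $\fl$. By Lemma \ref{ball} we may apply Lemma \ref{cases}(b) with $B=3\lambda^{-1/2}$, and \eqref{cj} proves the claim.

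The bound in $\HK$ is now \eqref{two}. By \eqref{two} and \eqref{transfer},
\begin{equation}\label{ms}
\E\|e\|_\rho^2\le C(1+\gamma m)^2\Psi^2+4b_m/\lambda .
\end{equation}
If $b_{m_0}<\lambda$, take $m=m_0$ to obtain $CG\le CGH^2$. Otherwise $G\ge1$, and the index $m$ that defines $H$ gives $CGH^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{up}]
Split $\xi^\star=\xi'+\xi''$ into the centered functions
\[
\xi'=(y-f_\rho(x))K_x,\qquad\xi''=(f_\rho-\fl)(x)K_x-\lambda\fl .
\]
By Lemma \ref{cases}(c), $CG_0^{1/2}$ controls $\xi'$, and $\xi'=0$ for noiseless labels. If $\nu\le\frac12$, then $C\lambda^\nu$ controls $\xi''$, by Lemma \ref{cases}(a) and \eqref{src}.

If $\nu>\frac12$, then $f_\rho$ has a version in $\HK$, and $\|f_\rho\|_K\le1$, $\|\fl\|_K\le1$. For a run driven by $\xi''$, the function $h_s=e_s+\fl-f_\rho$ satisfies
\[
h_{s+1}=(I-\eta_sA_s)h_s-\eta_s\lambda f_\rho .
\]
By induction $\|h_s\|_K\le2$, so $\|e_s\|_K\le4$. Lemma \ref{cases}(b) with $B=4$ and \eqref{cj} show that $CG_0^{1/2}$ controls $\xi''$.

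Thus \eqref{two} holds with $\Psi=C(\lambda^\nu+G_0^{1/2})$. It holds with $\Psi=C\lambda^\nu$ if the labels are noiseless and $\nu\le\frac12$. Take square roots in \eqref{transfer} and use the Cauchy--Schwarz inequality:
\[
\E\|e\|_\rho\le\|e(x_{t+1+m})\|_2+\bigl(b_m\E\|e\|_K^2\bigr)^{1/2}\le C\Psi\bigl(1+\gamma m+\sqrt{b_m/\lambda}\bigr).
\]
Minimizing over $m$ and adding \eqref{src} proves the bounds for $f_{t+1}$. Finally, apply \eqref{tv} to $\psi=(\pi f_{t+1}-f_\rho)^2\le\min\{4,(f_{t+1}-f_\rho)^2\}$:
\[
\E\|\pi f_{t+1}-f_\rho\|_\rho^2\le2\,\E\,e(x_{t+1+m_0})^2+2\lambda^{2\nu}+4b_{m_0}\le C(\lambda^{2\nu}+G_0).\qedhere
\]
\end{proof}

\section{Exponentially $\phi$-mixing and $\beta$-mixing Markov chains}\label{s:exp}
\begin{theorem}\label{expo}
Let $D>0$ and $0<r<1$, and let Assumption \ref{B} hold. Up to constants depending on $D$, $r$ and $\theta$, the worst-case values of $\lambda\,\E\|f_{t+1}-\fl\|_K^2$ and of $\E\|f_{t+1}-\fl\|_\rho^2$ are both
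\[
\begin{cases}
t^{-\theta}&\text{over the chains with }\phi_j\le Dr^j\text{ for }j\ge1,\\
t^{-\theta}\log(1/\lambda)&\text{over the chains with }\beta_j\le Dr^j\text{ for }j\ge1.
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $b_j=\min\{1,Dr^j\}$ for $j\ge1$. Since $\lambda\ge1/t$ and $m_0\ge t^\theta$, we have $b_{m_0}/\lambda\le C\gamma$ and $\gamma\log(1/\lambda)\le C$. Hence $H\asymp1$ and $G\asymp\gamma\log(1/\lambda)$, and Theorem \ref{main} gives the second line.

Under $\phi$-mixing, \eqref{cj} gives $\sum_jc_j\le C$ for $\xi^\star$. By Lemma \ref{cases}(b), $C\gamma^{1/2}$ controls $\xi^\star$. The upper bounds follow from \eqref{two} and from \eqref{ms} with $m=m_0$. The lower bounds are those of Theorem \ref{main} for the profile $(1,0,0,\dots)$.
\end{proof}

\begin{remark}
A $\phi$-mixing stationary Markov chain always mixes exponentially fast \cite{Br}. The first line therefore also covers the polynomially $\phi$-mixing chains of \cite[Section 8]{RS}, for every $k>0$. Polynomial decay is a separate case only for $\beta$-mixing.
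\end{remark}

\section{Learning rates for polynomial decay of the $\beta$-mixing coefficients}\label{s:poly}
In this section $b_j=\min\{1,Dj^{-k}\}$ for $j\ge1$, and constants may depend on $D$, $k$, $\nu$ and $\theta$. Let $\lambda\le\frac12$ and $u=t^{-\theta k}/\lambda$. For $m\ge1$ we have $b_m/\lambda\asymp u(\gamma m)^{-k}$, while $b_0/\lambda\ge u$. Consequently,
\begin{equation}\label{GH}
G\asymp\int_0^1\min\{1,uw^{-k}\}\,dw,\qquad H\asymp1+u^{1/(k+2)} .
\end{equation}
With Theorem \ref{main}, this proves \eqref{poly}.

\begin{remark}
For fixed $\lambda$ and $k<1$, the worst-case mean square error has order $t^{-\theta k}$. This improves the order $t^{1-k-\theta}$ in \cite{RS}. For $k=1$, the logarithm in \cite{RS} cannot be removed from the mean square error.

When $\lambda$ decreases with $t$, the behavior changes. Take $k=0.5$, $\theta=0.6$ and $\lambda=t^{-0.35}$. The rate of \cite{RS} for fixed $\lambda$ tends to zero, and so does the prediction error for independent data with this $\lambda$. Yet the worst-case value in \eqref{poly} grows like $t^{0.04}$.
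\end{remark}

\begin{theorem}\label{rate}
Let $0<\nu\le1$ and $k>0$, and suppose that $k>1$ or $\nu\le\frac12$. Put
\[
\chi=\nu\min\Bigl\{\frac1{2\nu+1},\frac k{k+1}\Bigr\}.
\]
\begin{enumerate}
\item[(i)] For $\theta=1-\chi/\nu$, $\lambda=C_0t^{\theta-1}\log t$ and large $t$,
\[
\sup_{\mathcal P_\nu(b)}\E\|f_{t+1}-f_\rho\|_\rho\le Ct^{-\chi}(\log t)^\nu .
\]
\item[(ii)] For every $\theta\in(0,1)$, all large $t$ and every $\lambda>0$, some member of $\mathcal P_\nu(b)$ has $\|f_{t+1}-f_\rho\|_\rho\ge ct^{-\chi}$ with probability at least $c$.
\item[(iii)] For $k>1$, $\theta=2\nu/(2\nu+1)$, $\lambda=C_0t^{\theta-1}\log t$ and large $t$,
\[
\sup_{\mathcal P_\nu(b)}\E\|\pi f_{t+1}-f_\rho\|_\rho\le Ct^{-\nu/(2\nu+1)}(\log t)^\nu .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In (i), the inequality $\theta\ge1/(k+1)$ gives $u\le1$ and $H\le C$. The inequality $\theta\ge2\nu/(2\nu+1)$ gives $\gamma\le\lambda^{2\nu}$. If $k>1$, then $G_0\le C\gamma$. If $k\le1$ and $\nu\le\frac12$, then $G_0\le Ct^{-\theta k}\log t\le C\lambda\le C\lambda^{2\nu}$. Theorem \ref{up} now gives (i). Its second bound gives (iii) in the same way.

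For (ii), the case $\lambda>\frac12$ has a constant error, as shown in Section \ref{simple}. Let $\lambda\le\frac12$. We have $\bar\lambda\ge(1-\theta)t^{\theta-1}$, so the first bound in Proposition \ref{low} is at least
\[
c\max\{t^{-\nu(1-\theta)},t^{-\theta/2}\}\ge ct^{-\nu/(2\nu+1)} .
\]
This settles the case $2\nu k\ge1$.

If $2\nu k<1$, our hypotheses force $\nu\le\frac12$. Put $\lambda_0=t^{-k/(k+1)}$, so that $t^{-\chi}=\lambda_0^\nu$. If $\bar\lambda\ge\lambda_0$, the first bound in Proposition \ref{low} again suffices. If $\bar\lambda<\lambda_0$, use $t^{-\theta}\ge(1-\theta)/(t\bar\lambda)$ and the estimate \eqref{GH} with $\bar\lambda$ in place of $\lambda$:
\[
\bar H\ge c\Bigl(\frac{t^{-\theta k}}{\bar\lambda}\Bigr)^{\frac1{k+2}}\ge c\Bigl(\frac{\lambda_0}{\bar\lambda}\Bigr)^{\frac{k+1}{k+2}}\ge c\Bigl(\frac{\lambda_0}{\bar\lambda}\Bigr)^{\nu}.
\]
The second bound in Proposition \ref{low} is then at least $c\lambda_0^\nu$.
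\end{proof}

For $1<k<1/(2\nu)$, part (ii) shows that every tuning of \eqref{alg} loses a power of $t$ against the i.i.d.\ rate, although the mixing coefficients are summable. Part (iii) shows that the loss belongs to the algorithm, since the same data permit the i.i.d.\ exponent.

\section{Examples}\label{s:ex}
All examples use the same kernel. Let $X$ be the product of the closed unit ball of $\mathbb R^3$ and $[0,1]$, and let $K((v,\iota),(v',\iota'))=\ip v{v'}$. Then $\HK$ is $\mathbb R^3$, and $f_s=\ip{w_s}{\cdot}$, where
\[
w_1=0,\qquad w_{s+1}=w_s-\gamma_s\bigl((\ip{w_s}{v_s}-y_s)v_s+\lambda w_s\bigr).
\]
In the first two examples, $v_s$ and $y_s$ are functions of the queue state $S_s$ of Section \ref{queue}, and $\iota_s$ is an injective code of $S_s$. So $(z_s)$ is a Markov chain with the same mixing coefficients as $(S_s)$, and its labels are noiseless.

\subsection{Rare states with a large residual}\label{ex1}
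Let Assumption \ref{B} hold. Let $L\in\{1,\dots,m_0\}$ satisfy $\PP(L>j)=\min\{1,b_j/\lambda\}$ for $j<m_0$, so that $\gamma\E L=G$. Give the job lengths the law
\[
p_j=\PP(\ell=j)=\frac{\lambda}{2j}\,\PP(L=j)\quad(1\le j\le m_0),\qquad p_0=1-\sum_{j\ge1}p_j .
\]
Then $\E\ell=\lambda/2\le\frac14$ and $\E\ell^2=\lambda G/(2\gamma)$. By Lemma \ref{lq}, $\beta_j\le\lambda\PP(L>j)\le b_j$.

At idle times take $v_s=(\sqrt\lambda,0,0)$ and $y_s=1$. At busy times take $v_s=(1,0,0)$ and $y_s=\sqrt\lambda$. Only the first coordinate of the iterate moves. Calling it $w_s$, we have
\[
w_{s+1}=\bigl(1-\gamma_s(2\lambda+(1-\lambda)I_s)\bigr)w_s+\gamma_s\sqrt\lambda .
\]
The factors multiplying $w_s$ lie in $[0,1]$, so $w_s\ge0$.

\begin{lemma}\label{var}
In this example, $\operatorname{Var}(w_{t+1})\ge cG/\lambda$.
\end{lemma}
\begin{proof}
Let $J=(t-3N,t]$. On $J$ we have $\gamma\le\gamma_s\le2\gamma$. Fix $i\in(t-2N,t-N]$ and $1\le j\le m_0$. Keeping all other lengths unchanged, let $(I,w)$ correspond to $\ell_i=0$ and $(I',w')$ to $\ell_i=j$. Then $I'\ge I$, and $\Delta=w-w'$ satisfies $\Delta_1=0$ and
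\[
\Delta_{s+1}=\bigl(1-\gamma_s(2\lambda+(1-\lambda)I'_s)\bigr)\Delta_s+\gamma_s(1-\lambda)(I'_s-I_s)w_s .
\]
In particular $\Delta\ge0$. Since $\E I_s\le\lambda/2\le\frac14$ and $\lambda\gamma N\le\frac43$, Markov's inequality shows that the event
\[
\gamma\sum_{s\in J}I_s\le8,\qquad\sum_{s=i}^{i+j-1}I_s\le\frac j2
\]
has probability at least $\frac14$.

On this event $\sum_{s\in J}\gamma_s(2\lambda+I'_s)\le36$, and each term is at most $\frac12$. So every product of the factors over a subinterval of $J$, for $I$ or for $I'$, is at least $e^{-72}$. It follows that $w_s\ge cN\gamma\sqrt\lambda\ge c\lambda^{-1/2}$ for $t-2N<s\le t$. Moreover, $I'_s-I_s=1$ at $j/2$ or more of these times. Hence $\Delta_{t+1}\ge c\gamma j\lambda^{-1/2}$ on the event, and $\E\Delta_{t+1}\ge c\gamma j\lambda^{-1/2}$. As $p_0\ge\frac34$,
\[
\operatorname{Var}\bigl(\E[w_{t+1}\mid\ell_i]\bigr)\ge p_0\sum_{j\ge1}p_j\,\frac{c\gamma^2j^2}\lambda\ge c\gamma G .
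\]
The $\ell_i$ are independent, so Bessel's inequality bounds $\operatorname{Var}(w_{t+1})$ below by the sum of these $N$ variances. That sum is at least $cG/\lambda$.
\end{proof}

Since the first coordinate of $v_s$ is always at least $\sqrt\lambda$, and the other two vanish, this example satisfies
\begin{equation}\label{l1}
\E\|f_{t+1}-\fl\|_K^2\ge cG/\lambda,\qquad\E\|f_{t+1}-\fl\|_\rho^2\ge cG .
\end{equation}

\subsection{Rare states in which the input turns slowly}\label{ex2}
From now on assume only $\lambda\le\frac12$ and $t^\theta\ge C_0$, which imply $\bar\lambda\le\frac12$. Put $\Pi_s=\prod_{r=s+1}^t(1-\lambda\gamma_r)$ and $a_s=\gamma_s\Pi_s$. We have
\[
\Pi_s-\Pi_{s-1}=\lambda a_s,\qquad\Pi_s^{1/2}-\Pi_{s-1}^{1/2}\ge\tfrac12\lambda\gamma_s\Pi_s^{1/2},\qquad\Pi_0\le e^{-\lambda\sum_{s\le t}\gamma_s}.
\]
Together with $\Pi_s\le1$, these relations give
\begin{equation}\label{wts}
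\frac1{2\bar\lambda}\le\sum_{s=1}^ta_s\le\frac1{\bar\lambda},\qquad\sum_{s=1}^t\gamma_s\Pi_s^{1/2}\le\frac2{\bar\lambda}.
\end{equation}

\subsubsection{Definitions}
Suppose that $\bar H\ge10$. Let $m\ge1$ be the largest integer with $\bar\lambda(\gamma m)^2\le b_{m-1}$. Then $b_m<\bar\lambda\gamma^2(m+1)^2$, so $\bar H\le2+2\gamma m$. In particular $m\ge4$ and $\gamma m\ge\bar H/3$. Set
\[
\varepsilon=10^{-4},\qquad\kappa=(\varepsilon\bar\lambda)^{1/2},\qquad p=\varepsilon\bar\lambda(\gamma m)^2\le\varepsilon b_{m-1}.
\]
Let $\ell=m$ with probability $p/m$, and $\ell=0$ otherwise. By Lemma \ref{lq}, $\beta_j\le2p\,\mathbf 1_{\{j<m\}}\le b_j$ for $j\ge1$.

An active job of age $j$ contributes the angle $\min\{j,m-1-j\}/m$. Let $\omega_s$ be the sum of the contributions at time $s$, and take
\[
(v_s,y_s)=\begin{cases}\bigl((\kappa,0,\kappa),\,1\bigr)&\text{if $s$ is idle},\\ \bigl((-\sin\omega_s,\cos\omega_s,0),\,0\bigr)&\text{if $s$ is busy}.\end{cases}
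\]
Then $y_s=\ip{w^\star}{v_s}$ with $w^\star=(0,0,1/\kappa)$, so the linear model is exact.

Let $\delta_s=\omega_s-\omega_{s-1}$. A job contributes zero at its first and last active times. Hence $m|\delta_s|$ is at most the number of jobs active at time $s$, which is binomial with mean $p$. Thus $\delta_s=0$ at idle times, and
\begin{equation}\label{delta}
\E\delta_s^2\le2p/m^2=2\varepsilon\bar\lambda\gamma^2 .
\end{equation}

\subsubsection{The error of the algorithm}
The idle samples push the first coordinate of $w_s$ up, although its correct value is zero. We show that the busy samples, whose mass $p$ can be much larger than $\bar\lambda$, fail to push it back.

\begin{lemma}\label{turn}
In this example, $\|f_{t+1}-f_\rho\|_\rho\ge c\bar H$ with probability at least $\frac12$.
\end{lemma}
\begin{proof}
Let $\tilde\gamma_s=\gamma_s/(1-\lambda\gamma_s)$, so that $\gamma_s\le\tilde\gamma_s\le\min\{1,2\gamma_s\}$. The matrices $M_s=I-\tilde\gamma_sv_sv_s^\top$ are symmetric contractions, and
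\[
w_{t+1}=\sum_{s=1}^ta_sM_t\cdots M_{s+1}\,y_sv_s .
\]
Put $n_s=(\cos\omega_s,\sin\omega_s,0)$. Define backwards in time $q_t=n_t$ and $q_{s-1}=M_sq_s$, and let $d_s=q_s-n_s$. Then $|q_s|\le1$. Since $\ip{n_s}{v_s}=\kappa$ and $|v_s|=\sqrt2\kappa$ at idle times,
\begin{equation}\label{dual}
\ip{n_t}{w_{t+1}}=\sum_{s=1}^ta_sy_s\ip{q_s}{v_s}\ge\kappa\sum_{s=1}^ta_s\bigl(1-I_s-\sqrt2\,|d_s|\bigr).
\end{equation}

To estimate $d_s$, let $V=\ip{q_s}{v_s}$. In every step $|q_{s-1}|^2\le|q_s|^2-\tilde\gamma_sV^2$. At an idle time, $n_{s-1}=n_s=(1,0,0)$, so
\[
|d_{s-1}|^2-|d_s|^2\le-\tilde\gamma_sV^2+2\tilde\gamma_s\kappa V\le2\gamma_s\kappa^2 .
\]
At a busy time, $n_s$ and $v_s$ are orthonormal and $n_{s-1}=n_s\cos\delta_s-v_s\sin\delta_s$. Therefore
\begin{align*}
|d_{s-1}|^2-|d_s|^2&\le-\tilde\gamma_sV^2+2\ip{q_s}{n_s}(1-\cos\delta_s)+2(1-\tilde\gamma_s)V\sin\delta_s\\
&\le-\tilde\gamma_sV^2+\delta_s^2+2|V\delta_s|\le2\delta_s^2/\gamma_s .
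\end{align*}
Now $d_t=0$, and for $s<r\le t$ we have $\Pi_s\le\Pi_r$ and $\gamma\le\gamma_r$. By \eqref{delta} and \eqref{wts},
\[
\Pi_s\,\E|d_s|^2\le\sum_{r=s+1}^t\Pi_r\Bigl(2\gamma_r\kappa^2+\frac{2\E\delta_r^2}{\gamma_r}\Bigr)\le6\varepsilon\bar\lambda\sum_{r=1}^ta_r\le6\varepsilon .
\]
Using \eqref{wts} again, and $\E I_s\le p\le\varepsilon$, we get
\[
\E\sum_{s=1}^ta_s\bigl(I_s+\sqrt2\,|d_s|\bigr)\le\bigl(\varepsilon+4\sqrt{12\varepsilon}\bigr)\sum_{s=1}^ta_s\le\frac14\sum_{s=1}^ta_s .
\]
By Markov's inequality and \eqref{dual}, with probability at least $\frac12$,
\[
\ip{n_t}{w_{t+1}}\ge\frac\kappa2\sum_{s=1}^ta_s\ge\frac\kappa{4\bar\lambda}.
\]

On this event, the first two coordinates of $w_{t+1}$ are $W(\cos\vartheta,\sin\vartheta)$ for some $\vartheta$ and some $W\ge\kappa/(4\bar\lambda)$. For $0\le j\le(m-1)/2$, the state consisting of a single job of age $j$ has angle $j/m$ and label $0$. Its stationary probability is $\frac pm(1-\frac pm)^{m-1}\ge\frac p{2m}$. These angles are equally spaced and span an interval of length between $\frac14$ and $\frac12$. Hence, whatever $\vartheta$ is,
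\[
\|f_{t+1}-f_\rho\|_\rho^2\ge\frac{pW^2}{2m}\sum_{0\le j\le(m-1)/2}\sin^2\Bigl(\vartheta-\frac jm\Bigr)\ge cpW^2\ge c(\gamma m)^2\ge c\bar H^2 .\qedhere
\]
\end{proof}

\subsection{Application to the lower bounds}\label{simple}
\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
The bound in $\HK$ is \eqref{l1}. Let $C_1\ge10$ be a large absolute constant. If $H\le C_1$, the bound in $L^2(\mu)$ also follows from \eqref{l1}. If $H>C_1$, use Lemma \ref{turn} and the inequality $\|\fl-f_\rho\|_\rho\le1$. With probability at least $\frac12$,
\[
\|f_{t+1}-\fl\|_\rho\ge cH-1\ge cH/2 .
\]
Since $G\le2$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{low}]
First take constant data with $|v|^2=\bar\lambda/2$ and $y=(\bar\lambda/2)^\nu$. The source condition holds with $g=1$. By \eqref{wts}, $f_{t+1}(x)\le y|v|^2\sum_sa_s\le y/2$, so the error is at least $c\bar\lambda^\nu$. For $\lambda>\frac12$ we have $\sum_sa_s\le2$, and the same example with $|v|^2=\frac14$ and $y=4^{-\nu}$ has the constant error used in Theorem \ref{rate}.

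Next take a constant input with $|v|=1$ and independent symmetric labels $\pm1$. Then $f_\rho=0$, and
\[
f_{t+1}(x)=\sum_{s=1}^ty_s\gamma_s\prod_{r=s+1}^t(1-r^{-\theta}).
\]
The coefficients with $t-s\le t^\theta/2$ are at least $c\gamma$, so the variance is at least $c\gamma$. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley--Zygmund inequality, the error is at least $c\gamma^{1/2}$ with probability at least $c$. One of these two examples proves the first assertion.

Let $\nu\le\frac12$. If $\bar H<10$, the constant example proves the second assertion. Otherwise, multiply the labels in Section \ref{ex2} by $\kappa^{2\nu}\le1$. The new regression function lies in $\HK$, with $\|f_\rho\|_\rho\le\kappa^{2\nu}$ and $\|f_\rho\|_K\le\kappa^{2\nu-1}$. H\"older's inequality in the eigenbasis of $T_{K,\mu}$ gives
\[
\|T_{K,\mu}^{-\nu}f_\rho\|_\rho\le\|f_\rho\|_\rho^{1-2\nu}\|f_\rho\|_K^{2\nu}\le1,
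\]
so the source condition holds. The iterates are linear in the labels. By Lemma \ref{turn}, the error is at least $c\kappa^{2\nu}\bar H\ge c\bar\lambda^\nu\bar H$ with probability at least $\frac12$.
\end{proof}

\section{Conclusion}
After burn-in, the worst-case mean square distance from the online iterate to $\fl$ is $G/\lambda$ in the RKHS norm and $GH^2$ in the prediction norm. Both factors compare the $\beta$-mixing coefficients with $\lambda$. The factor $G$ involves the lags up to $t^\theta$, and $H$ becomes large when coefficients at much longer lags still far exceed $\lambda$. Summability of the coefficients therefore gives the i.i.d.\ rate for fixed $\lambda$, but it does not give the i.i.d.\ rate of learning $f_\rho$. For decay of order $j^{-k}$ with $k>1$, that exponent is attained exactly when $2\nu k\ge1$, and it is attained for every $\nu\le1$ once the output is truncated. With label noise, the exact order of $\|f_{t+1}-f_\rho\|_\rho$ for every choice of $\lambda$ remains open.

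\end{document}
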